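# Tight Bounds for Learning Modal Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal decision trees classify finite Kripke structures by means of modal formulas. They are known to be weakly efficient. Given $m$ instances with $N$ worlds and $n$ variables, a tree that is correct on all instances whose class is identified by a formula of length $t$ can be learned in time $\mathcal O(m^{2t+3})$, for constant $n$, $N$, and $t$. We give an algorithm that covers all formulas of modal depth $t\le 2N$, whatever their length, and runs in time $mnN^{\mathcal O(1)}(\log m+(128N/t)^{t/2})$. For constant $n$ and $N$, it learns a fully optimal tree in time $\mathcal O(m\log m)$. We also prove two matching lower bounds. For modal depth, the exponent $t/2$ is optimal, unconditionally. For length, the Exponential Time Hypothesis implies that time $N^{\Omega(t)}$ is necessary, even with two instances, one variable, and no restriction on the size of the learned tree.

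**Keywords:** Modal symbolic learning · Decision trees · Distinguishing formulas · Lower bounds

## 1 Introduction

A symbolic classifier is one that can be read as a set of logical formulas. *Decision trees* are the standard example, and algorithms such as CART [3] and ID3 [16] fit a tree to any consistent tabular dataset in polynomial time. *Modal decision trees* carry this schema over to temporal, spatial, and graph-shaped data, by treating an instance as a Kripke structure and testing modal formulas on it. They appeared in a temporal form in [4], and a version that is correct and complete for modal logic was given in [6].

Manzella, Pagliarini, Sciavicco, and Stan [14] asked whether modal decision trees are also *efficient*, that is, whether an optimal tree can be learned in polynomial time. They proved *weak efficiency*: for constant $t$, polynomial time suffices to learn a *$t$-optimal* tree, which must be correct on the instances whose class is identified by a formula of length at most $t$. With $m$ instances, $N$ worlds per instance, and $n$ variables, their algorithm spends $\mathcal O(t(nm^2N)^tmN)$ time on one split. For constant $n$, $N$, and $t$, its total time is $\mathcal O(m^{2t+3})$ in the worst case.

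Related questions have been studied for formulas that distinguish two structures [10]. Partition refinement yields such formulas in polynomial time if subformulas may be shared [5,18], and so does concept fitting in description logics [9]. A modal decision tree, however, cannot share subformulas within a test. Unfolding the standard constructions gives length $N^{d+\mathcal O(1)}$ at a fixed modal depth $d$, and Figueira and Gorín [8] showed that exponential length is unavoidable when the depth is unrestricted (see also [18]). Finding a shortest distinguishing formula is NP-hard [15], and so is size-restricted concept fitting [9]. These hardness results do not determine the cost of $t$-optimality, because a $t$-optimal tree may test formulas much longer than $t$.

In this paper, we strengthen the weak efficiency theorem and determine how far it can be strengthened. Our algorithm replaces length by modal depth in the guarantee, removes $t$ from the exponents of $m$ and $n$, and halves its coefficient in the exponent of $N$. The last step rests on a variant of the witness sets of Kushilevitz, Linial, Rabinovich, and Saks [13]. We then show that the size of the resulting trees is optimal up to a factor $nN^{\mathcal O(1)}2^{\mathcal O(d)}$ (Theorem 1). In particular, modal decision trees are not efficient. This qualitative fact can also be derived from [8]; what we add is the rate at each depth. Finally, we prove that under the Exponential Time Hypothesis the cost of $t$-optimality itself is $N^{\Theta(t)}$ (Theorem 2). For this we apply a new amplification lemma to the graph of [7], built from a version of the probabilistically checkable proof of Amireddy, Behera, Srinivasan, Sudan, and Willumsgaard [2].

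## 2 Modal Decision Trees

**Definition 1.** A *modal dataset* $\mathcal I$ consists of $m$ labelled *instances*. An instance is a Kripke structure with at most $N$ worlds, one accessibility relation, and an initial world. Each world assigns real values to the *variables* $V_1,\dots,V_n$. The *letters* are the expressions $V_i\bowtie v$, with $v\in\mathbb R$ and ${\bowtie}\in\{<,\le,=,\ne,\ge,>\}$.

Formulas are built from letters and $\top$ with $\neg$, $\wedge$, and $\Diamond$, and have the usual semantics. The other connectives and $\Box$ are abbreviations. The *length* $|\varphi|$ is the number of nodes of the syntax tree of $\varphi$, and its *depth* is the maximal nesting of diamonds. A formula holds in an instance if it holds at the initial world. It *distinguishes* two worlds, or two instances, if it holds in exactly one of them. We write $[k]$ for $\{1,\dots,k\}$. Comparing two values takes unit time, and a learning algorithm writes out its tree node by node.

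We use the trees of [14]. A node is *internal* if it is neither the root nor a leaf, and each node counts as its own ancestor and descendant.

**Definition 2 ([6,14]).** A *modal decision tree* is a full binary tree with a class on each leaf and a *decision* on each edge. A decision is a letter, a negated letter, $\top$, $\bot$, $\Diamond\top$, or $\Box\bot$. Each internal node $\nu$ has a *backward-edge* to an internal ancestor $b(\nu)$, and each non-leaf node $\nu$ has a *forward-edge* to an internal descendant $f(\nu)$. The following conditions are required.

1. Sibling leaves have different classes.
2. The two edges leaving a node have complementary decisions.
3. The map $b$ is injective on the nodes with $b(\nu)\ne\nu$.
4. If $\nu'$ lies strictly between $b(\nu)$ and $\nu$, then $b(\nu')$ lies strictly below $b(\nu)$.
5. If the edge entering an internal node $\nu$ carries $\bot$ or $\Box\bot$, then $b(\nu)\neq\nu$.

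The *path-formula* $\varphi_\pi$ of a downward path $\pi=\nu_0\rightsquigarrow\nu_h$ is $\top$ if $h=0$, and the decision of the only edge if $h=1$. For $h>1$, let $\lambda$ be the first decision. The *contributor* $\zeta$ is the node $\nu_i$ with $1<i<h$ and $b(\nu_i)=\nu_1$, or $\nu_1$ if there is none. Put $\pi_1=\nu_1\rightsquigarrow\zeta$ and $\pi_2=\zeta\rightsquigarrow\nu_h$. Then $\varphi_\pi$ has one of two forms:

| | *conjunctive* | *implicative* |
|---|---|---|
| $\lambda\ne\Diamond\top$ | $\lambda\wedge(\varphi_{\pi_1}\wedge\varphi_{\pi_2})$ | $\lambda\to(\varphi_{\pi_1}\to\varphi_{\pi_2})$ |
| $\lambda=\Diamond\top$ | $\Diamond(\varphi_{\pi_1}\wedge\varphi_{\pi_2})$ | $\Box(\varphi_{\pi_1}\to\varphi_{\pi_2})$ |

Say that $\pi$ *agrees* if it leaves $\nu_0$ and $\zeta$ on the same side. The form is conjunctive precisely when exactly one of "$\pi$ agrees" and "$\varphi_{\pi_2}$ is implicative" is true. A single decision is not implicative.

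The *run* on an instance starts at the root. From a non-leaf node $\nu$, it moves to the child of $f(\nu)$ whose path-formula, taken from the root, holds in the instance. At a leaf, it returns the class of that leaf.

**Definition 3.** A formula *identifies the class* of an instance $\mathfrak I\in\mathcal I$ if it holds in $\mathfrak I$ and every instance of $\mathcal I$ in which it holds has the label of $\mathfrak I$. A tree is *optimal* for $\mathcal I$ if it correctly classifies every instance whose class is identified by some formula. It is *$t$-optimal* (resp., *depth-$d$-optimal*) if this holds for formulas of length at most $t$ (resp., depth at most $d$).

Every depth-$t$-optimal tree is $t$-optimal. One could also ask an identifying formula to hold on the whole class. This makes no difference to our results: the upper bounds then hold a fortiori, and the formulas in our lower bounds define whole classes. Following [14], the family $\mathcal{MDT}$ of modal decision trees is *efficient* if optimal trees can be learned in polynomial time, and *weakly efficient* if this is so for $t$-optimal trees, for each constant $t$.

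A *formula tree* is an ordinary binary decision tree whose tests are arbitrary modal formulas. The next lemma lets us work with formulas from now on.

**Lemma 1.**

*(i) If a modal decision tree classifies two instances differently, then some path-formula distinguishes them. A path with $h\ge1$ edges has a formula of length at most $12h$, whose occurrences of letters come from distinct edges.*

*(ii) A formula tree can be converted into a modal decision tree that computes the same classification, in time linear in the total length of its tests.*

*Proof.* (i) The run depends only on the truth values of path-formulas. The other claims follow by induction on $h$. A decision has length at most 5, an empty $\pi_1$ contributes 1, and each form adds at most 6 connectives.

(ii) Merge sibling leaves with the same class, as long as there are any. Put the tests in negation normal form, replacing constants by $p\vee\neg p$ or $p\wedge\neg p$. We associate to each formula a path, called its *block*.

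- The block of a literal is one edge carrying that literal.
- The block of $\Diamond\psi$ or $\Box\psi$ is an edge $\Diamond\top$ followed by the block of $\psi$.
- The block of $\psi_1\wedge\psi_2$ (resp., $\psi_1\vee\psi_2$) is an edge $\top$, followed by the block of $\psi_1$ (resp., of the negation normal form of $\neg\psi_1$) and the block of $\psi_2$. The node where these two blocks meet has a backward-edge to the lower end of the first edge.

Changing the side of the first edge switches agreement without affecting the sub-blocks. We choose this side so that the form is conjunctive for $\wedge$ and $\Diamond$, and implicative for $\vee$ and $\Box$. By induction, the path-formula of the block of $\psi$ is equivalent to $\psi$.

Replacing the last edge of a block by its sibling negates the path-formula, and switches its form if the block has more than one edge. This again follows by induction. If $\pi_2$ is one edge, agreement switches. Otherwise, agreement is unchanged and the form of $\varphi_{\pi_2}$ switches. In both cases $\varphi_{\pi_2}$ is negated and $\varphi_{\pi_1}$ is unchanged.

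Now replace each test $\psi$ by a path $\nu_0,\nu_1,\nu_2$ of two edges $\top$, followed by the block of $\psi$. Let $\nu^+$ be the last node of the block and $\nu^-$ its sibling. These two nodes are the roots of the translations of the true and false subtrees. Let $f(\nu_0)$ be their parent. Set $b(\nu^+)=\nu_1$ and $b(\nu^-)=\nu_2$ whenever the respective node is not a leaf. All remaining backward- and forward-edges are loops, and all missing siblings become leaves with arbitrary classes. The non-loop backward-edges have distinct targets and are properly nested, and no internal node is entered by $\bot$ or $\Box\bot$. Thus Conditions 1–5 hold.

The paths from $\nu_0$ to $\nu^+$ and to $\nu^-$ have formulas equivalent to $\psi$ and $\neg\psi$. If the first path is continued by a non-empty path $\pi'$, its formula becomes equivalent to $\psi\wedge\varphi_{\pi'}$ or to $\psi\to\varphi_{\pi'}$. The same holds for the second path, with $\neg\psi$ in place of $\psi$. On an instance that took the corresponding branch, either formula has the truth value of $\varphi_{\pi'}$. Hence the run follows the formula tree, test by test. ∎

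An *outer diamond* of a formula is an occurrence of a subformula $\Diamond\psi$ that is not in the scope of another diamond. Distinct outer diamonds are disjoint parts of the syntax tree. Both of our lower bounds use the following elementary fact.

**Lemma 2.** *Suppose that $\varphi$ distinguishes two worlds that have the same values. Then $\varphi$ has an outer diamond $\Diamond\psi$ such that $\psi$ is false at all their common successors, and true at some world that is a successor of exactly one of them.*

*Proof.* The formula $\varphi$ is a Boolean combination of letters and outer diamonds, so some outer diamond $\Diamond\psi$ distinguishes the two worlds. Then $\psi$ is false at all successors of one of them and true at some successor of the other. ∎

## 3 Depth-Optimal Decision Trees

For two worlds, possibly of different instances, write $w\equiv_0w'$ if they have the same values. Write $w\equiv_{j+1}w'$ if $w\equiv_jw'$ and the successors of $w$ and of $w'$ meet the same $\equiv_j$-classes. By induction, $\equiv_j$-equivalent worlds satisfy the same formulas of depth at most $j$ [10]. On the union of two instances, this sequence of partitions is stable after fewer than $2N$ steps, so $\equiv_{2N}$-equivalent worlds satisfy the same formulas of any depth. We therefore fix $1\le d\le 2N$ and put

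$$B=(128N/d)^{d/2}.$$

A description of one $\equiv_{j+1}$-class may need $\Omega(N)$ descriptions of $\equiv_j$-classes. However, only a few classes can be this expensive at the same time. We exploit this by bounding the total length of the roughly $\sqrt N$ longest descriptions.

Consider $K\geq 1$ binary vectors of equal length, divided into groups, with the vectors of each group distinct. A *witness set* for a vector $c$ is a set $T(c)$ of coordinates on which no other vector of its group coincides with $c$. For one group, the average size of a smallest witness set is $\mathcal O(\sqrt K)$ [13]. We need the following variant.

**Lemma 3.** *Let $s=\lceil\sqrt K\rceil$. One can compute, in deterministic polynomial time, witness sets such that $\sum_{c\in S}|T(c)|\le2s^2$ for every set $S$ of at most $s$ vectors.*

*Proof.* First fix a set $S$ of $s$ vectors. For every two vectors of $S$ in the same group, put a coordinate on which they differ into both of their sets. A vector outside $S$ now coincides on $T(c)$ with at most one $c\in S$ of its group, and one more coordinate in that set excludes it. This gives witness sets for the members of $S$ of total size at most $s(s-1)+K\le2s^2$.

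Start with arbitrary witness sets of size less than $K$. While the $s$ largest have total size above $2s^2$, replace them by the sets just constructed. Each replacement decreases the sum of all sizes, so there are fewer than $K^2$ replacements. ∎

Fix an instance. For $0\le j\le d$, let $W_j$ be the set of worlds reachable from the initial world in at most $d-j$ steps, and let $\Pi_j$ be the partition of $W_j$ by $\equiv_j$. The worlds of $W_{j+1}$ and their successors all lie in $W_j$.

The *parent* $\hat c$ of a class $c\in\Pi_{j+1}$ is the class of $\Pi_j$ that contains $c$. The *signature* of $c$ is the binary vector that records which classes of $\Pi_j$ contain successors of its worlds. Distinct classes with the same parent have distinct signatures. Call $c$ *fresh* if it shares its parent with another class. At each level, apply Lemma 3 to the signatures of the fresh classes, grouped by parent, and let $T(c)=\emptyset$ for the other classes.

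For $c\in\Pi_0$, let $\chi_c$ be the conjunction of the $n$ letters $V_i=v_i$ that give its values. For $c\in\Pi_{j+1}$, let

$$\chi_c=\chi_{\hat c}\wedge\bigwedge_{c'\in T(c)}\pm\Diamond\chi_{c'},$$

where a conjunct is negated exactly when the signature of $c$ is 0 at $c'$.

**Lemma 4.** *For every $c\in\Pi_j$, the worlds of $W_j$ that satisfy $\chi_c$ are exactly those of $c$. Moreover, $|\chi_c|\le(2n+2)NB$.*

*Proof.* The first claim follows by induction from the definition of witness sets.

For $j\ge1$, let $K_j$ be the number of fresh classes of $\Pi_j$, and let $s_j=\max(1,\lceil\sqrt{K_j}\rceil)$. Let $s_0=1$. A fresh class of $\Pi_j$ extends to an $\equiv_j$-class of the whole instance that is properly contained in its $\equiv_{j-1}$-class. Taken over all $j$, these extensions are distinct non-empty sets, and any two are nested or disjoint. Hence $\sum_{j\geq1}K_j\le2N$.

Give each class $c$ the weight $|\chi_c|+3$. The weight of $c\in\Pi_{j+1}$ is at most that of $\hat c$ plus the total weight of $T(c)$. Let $\Phi_j$ be the largest total weight of at most $s_j$ classes of $\Pi_j$, so that $\Phi_0=2n+2$. Cutting $T(c)$ into pieces of at most $s_j$ classes shows that $c$ has weight at most $(2+|T(c)|/s_j)\Phi_j$. By Lemma 3,

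$$\Phi_{j+1}\le\Big(2s_{j+1}+\frac{2s_{j+1}^2}{s_j}\Big)\Phi_j,\qquad\text{that is,}\qquad\frac{\Phi_{j+1}}{s_{j+1}}\le2(s_j+s_{j+1})\,\frac{\Phi_j}{s_j}.$$

By the Cauchy–Schwarz inequality and $d\le2N$,

$$\sum_{j=0}^{d-1}2(s_j+s_{j+1})\le4\sum_{j=1}^ds_j\le4\big(d+\sqrt{2Nd}\big)\le8\sqrt{2Nd}.$$

By the inequality of arithmetic and geometric means, the product of the $d$ factors $2(s_j+s_{j+1})$ is at most $(8\sqrt{2N/d})^d=B$. Each factor is at least 1, and $s_j\le N$. So $\Phi_j\le(2n+2)NB$ for all $j$. ∎

Applying Lemma 4 to the union of all instances would replace $N$ by $mN$ in $B$. We avoid this by examining each instance separately, through a sequence of *questions*. A question is a formula, and its *answer* is its truth value in the instance. The formula

$$E_j\psi=\bigvee_{i=0}^{d-j}\Diamond^i\psi$$

asks whether $\psi$ holds somewhere in $W_j$. There are rounds $j=0,\dots,d$. In round $j$, each world of $W_j$ has a binary *code*, and each possible prefix $\sigma$ has a formula $\theta_\sigma$, true at exactly those worlds of $W_j$ whose code begins with $\sigma$.

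- In round 0, the code lists the ranks of the world's $n$ values. Each rank is taken among the values of that variable in the whole dataset and is written with $\lceil\log_2(2mN)\rceil$ bits. A prefix confines each variable to an interval, so $\theta_\sigma$ is a conjunction of at most $2n$ letters, or $\bot$.
- In round $j+1$, the code lists the truth values of $\chi_c$ and $\Diamond\chi_c$ for all $c\in\Pi_j$, with the classes ordered by their own codes. Here $\theta_\sigma$ is the corresponding conjunction of these formulas and their negations.

By Lemma 4, a code of round $j+1$ specifies a parent and a signature. Thus the codes occurring in round $j$ correspond to the classes of $\Pi_j$.

Round $j$ finds these codes by depth-first search from the empty prefix. For each proper prefix $\sigma$ known to occur, it asks $E_j\theta_{\sigma0}$ and $E_j\theta_{\sigma1}$. The *transcript* of the instance is the string of all answers.

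> **Algorithm 1.** *Learn*$(\mathcal I,d)$
>
> 1. Sort the values of each variable and compute their ranks.
> 2. Compute the transcript of each instance and insert it into a binary trie.
> 3. Label each branching node with the question asked at that position. Label each leaf with the label of an instance whose transcript ends there.
> 4. Suppress the nodes with one child, and convert the resulting formula tree by Lemma 1(ii).

**Lemma 5.** *Algorithm 1 returns a depth-$d$-optimal tree with $\mathcal O(mnN^3B)$ nodes, in time $mnN^{\mathcal O(1)}(\log m+B)$. For $d=2N$, the tree is optimal.*

*Proof.* The sets of codes found in rounds $0,\dots,j$ determine the parents, the signatures, the witness sets, and hence the formulas $\chi_c$ up to level $j$. So, for a given dataset, the answers obtained so far determine whether there is a next question and what it is. Step 3 is therefore well defined, and each instance reaches the leaf of its own transcript.

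Consider two instances with the same transcript. They have the same sets of codes in every round. We claim that worlds with equal codes in round $j$ are $\equiv_j$-equivalent, also across the two instances. In round 0, equal codes mean equal values. In round $j+1$, equal codes mean that the parents have equal codes and that the successors have the same set of codes, so the claim follows by induction. As $W_d$ contains only the initial world, the two initial worlds are $\equiv_d$-equivalent.

Consequently, a formula of depth at most $d$ that identifies the class of an instance holds in all instances at the same leaf. They all have the same label, and the leaf is correct for them. For $d=2N$, this argument applies to formulas of any depth.

Step 1 takes time $\mathcal O(nmN\log(2mN))$. Partitions, codes, witness sets, and answers can be computed directly on an instance, without writing out any formula, in time $nN^{\mathcal O(1)}\log(2m)$. Only the questions at the fewer than $m$ branching nodes are written out. By Lemma 4, each $\theta_\sigma$ has length $\mathcal O(nN^2B)$, so each question has length $\mathcal O(nN^3B)$. Lemma 1(ii) gives the stated bounds. ∎

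**Lemma 6.** *Let $m\ge2$ and $N\ge2d+4$. There is a dataset with one variable and two classes, both defined by formulas of depth at most $d$, for which every depth-$d$-optimal tree has at least*

$$\lfloor m/2\rfloor\cdot\lfloor N/(2d+4)\rfloor^{\lfloor d/2\rfloor}$$

*edges.*

*Proof.* Put $r=\lfloor d/2\rfloor$ and $K=\lfloor N/(2d+4)\rfloor$. For $0\le j\le r$, layer $j$ consists of worlds $a_{j,i}$ and $\bar a_{j,i}$, for $i\in[K]$. The worlds of layer 0 have no successors. For $j<r$, add worlds $x_j$ and $y_{j,1},\dots,y_{j,K}$, and define successors as follows.

| world | successors |
|---|---|
| $x_j$ | all of layer $j$ |
| $y_{j,i}$ | all of layer $j$ except $a_{j,i}$ |
| $a_{j+1,i}$ | $x_j,y_{j,1},\dots,y_{j,K}$ |
| $\bar a_{j+1,i}$ | $y_{j,1},\dots,y_{j,K}$ |

There are $2K+r(3K+1)\le4K(r+1)\le N$ worlds. The variable $V$ has value 0 at the worlds $x_j$ and $y_{j,i}$, and value $-i$ at $a_{j,i}$ and $\bar a_{j,i}$ for $j\ge1$.

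For each $h\in[\lfloor m/2\rfloor]$, take a copy of this structure in which the worlds of layer 0 have distinct values in the open interval $(h,h+1)$. It yields a positive instance with initial world $a_{r,1}$ and a negative instance with initial world $\bar a_{r,1}$. If $m$ is odd, repeat one instance.

For copy $h$, let $\alpha_{0,i}$ state that $V$ has the value of $a_{0,i}$, and let

$$\alpha_{j+1,i}=(V=-i)\wedge\Diamond\bigwedge_{l\in[K]}\Diamond\alpha_{j,l}.$$

By induction, among the layer-$j$ worlds of all copies, $\alpha_{j,i}$ holds only at $a_{j,i}$ of copy $h$. The disjunction of the formulas $\alpha_{r,1}$ over all copies has depth $2r$ and defines the positive class. Its negation defines the negative class.

Call a letter *$h$-sensitive* if its threshold lies in $(h,h+1)$. We claim that a formula that distinguishes $a_{j,i}$ from $\bar a_{j,i}$ in copy $h$ has at least $K^j$ occurrences of $h$-sensitive letters. For $j=0$, all diamonds are false at both worlds, so a letter distinguishes them, and that letter is $h$-sensitive.

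For $j+1$, Lemma 2 gives a subformula $\theta$ that is true at $x_j$ and false at every $y_{j,l}$. For each $l$, apply Lemma 2 to $\theta$, $x_j$, and $y_{j,l}$. It gives an outer diamond $\Diamond\psi_l$ of $\theta$ such that, within layer $j$, the formula $\psi_l$ holds exactly at $a_{j,l}$. These $K$ occurrences are distinct, hence disjoint. Each $\psi_l$ distinguishes $a_{j,l}$ from $\bar a_{j,l}$, which proves the claim.

A depth-$d$-optimal tree classifies the two instances of each copy differently. By Lemma 1(i), for each $h$ it has at least $K^r$ edges that carry an $h$-sensitive letter. No letter is sensitive for two values of $h$. ∎

**Theorem 1.** *For $1\le d\le2N$, a depth-$d$-optimal modal decision tree can be learned in time*

$$mnN^{\mathcal O(1)}\big(\log m+(128N/d)^{d/2}\big).$$

*For $N\ge2d+4$, its size matches the worst-case minimum up to a factor $nN^{\mathcal O(1)}2^{\mathcal O(d)}$. In particular:*

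1. *for constant $t$, a $t$-optimal tree can be learned in time $\mathcal O(nm\log(2m)\,N^{t/2+\mathcal O(1)})$, with an absolute constant in the exponent;*
2. *for constant $n$ and $N$, an optimal tree can be learned in time $\mathcal O(m\log m)$;*
3. *optimal trees may need $\lfloor m/2\rfloor\,2^{\Omega(N)}$ nodes, so $\mathcal{MDT}$ is not efficient.*

*Proof.* Combine Lemmas 5 and 6. For the three consequences, take $d=\min(t,2N)$, $d=2N$, and $d=\lfloor N/4\rfloor-2$, respectively. ∎

## 4 Length-Optimal Decision Trees

The classes in Lemma 6 have only long definitions, so that lemma leaves room for a much faster $t$-optimal learner. No argument about size alone can exclude one for two instances: if a formula of length $t$ distinguishes them, then Lemma 1(ii) gives an optimal tree with $\mathcal O(t)$ nodes. We show that, even under this promise, finding a correct tree of any size is hard.

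The first step turns a gap in the independence number $\alpha(G)$ of a graph into a gap in formula length. Each stage of the construction adds a constant to the length in one case, and multiplies the length by the whole gap in the other.

**Lemma 7.** *Let $G$ be a graph whose vertex set $U$ is partitioned into non-empty cliques $U_1,\dots,U_q$. Let $\mathfrak K$ be a structure with one variable and distinct designated worlds $u^0$, for $u\in U$, and $\mathsf{none}^0$. For every $k\ge1$, one can extend $\mathfrak K$ by $\mathcal O(kq|U|)$ worlds, in time polynomial in $k$ and the size of the input, so that two new worlds $\mathsf{all}^k$ and $\mathsf{none}^k$ have the following properties.*

*(i) Suppose that $X$ is an independent set meeting every $U_i$, and that a formula $\xi$ is false at $\mathsf{none}^0$ and true at $u^0$ exactly when $u\in X$. Then $(\Diamond\Box\Diamond)^k\xi$ is true at $\mathsf{all}^k$ and false at $\mathsf{none}^k$.*

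*(ii) Every formula that distinguishes $\mathsf{all}^k$ from $\mathsf{none}^k$ has length at least $(q/\alpha(G))^k$.*

*Proof.* For $j=0,\dots,k-1$, add the following new worlds, for $u\in U$ and $i\in[q]$, all with value 0. We omit the stage from the names of the auxiliary worlds. Write $A$ for the set of all $a_u$, and $Y$ for the set of all $y_{u,i}$, of the current stage.

| world | successors |
|---|---|
| $\bar a_u$ | $\mathsf{none}^j$, and $v^j$ for all neighbours $v$ of $u$ |
| $a_u$ | the successors of $\bar a_u$, and $u^j$ |
| $c_u$ | $u^j$ |
| $x_u$ | $A\cup\{c_u\}$ |
| $y_{u,i}$ | $A\cup\{c_u\}\cup\{\bar a_v:v\in U_i\}$ |
| $u^{j+1}$ | $Y\cup\{x_u\}$ |
| $\mathsf{none}^{j+1}$ | $Y$ |
| $\mathsf{all}^{j+1}$ | $Y\cup\{x_u:u\in U\}$ |

(i) Suppose that $\psi$ is false at $\mathsf{none}^j$ and true at $u^j$ exactly when $u\in X$. Then $\Diamond\psi$ holds at every $a_u$, because $X$ meets the clique of $u$. It fails at $\bar a_v$ for $v\in X$, because $X$ is independent. It holds at $c_u$ exactly when $u\in X$.

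Hence $\Box\Diamond\psi$ fails throughout $Y$, and holds at $x_u$ exactly when $u\in X$. It follows that $\Diamond\Box\Diamond\psi$ is false at $\mathsf{none}^{j+1}$, true at $\mathsf{all}^{j+1}$, and true at $u^{j+1}$ exactly when $u\in X$. Induction proves (i).

(ii) Let $L_j$ consist of the worlds $u^j$, $\mathsf{none}^j$, and, for $j\ge1$, $\mathsf{all}^j$. We prove that every formula that is not constant on $L_j$ has length at least $(q/\alpha(G))^j$. This is trivial for $j=0$.

Let $\varphi$ be non-constant on $L_{j+1}$. We apply Lemma 2 three times.

- The formula $\varphi$ has an outer diamond $\Diamond\theta$ such that $\theta$ is false throughout $Y$ and true at some $x_u$.
- For each $i\in[q]$, the formula $\theta$ distinguishes $x_u$ from $y_{u,i}$. So it has an outer diamond $\Diamond\psi_i$ such that $\psi_i$ is false throughout $A$ and true at $\bar a_{v_i}$, for some $v_i\in U_i$.
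- The formula $\psi_i$ distinguishes $a_{v_i}$ from $\bar a_{v_i}$. So it has an outer diamond $\Diamond\chi_i$ such that $\chi_i$ is true at $v_i^j$, false at $\mathsf{none}^j$, and false at $v^j$ for every neighbour $v$ of $v_i$.

Each occurrence $\chi_i$ is the body of a diamond that lies in the scope of exactly two other diamonds of $\varphi$. Any two of these occurrences are therefore equal or disjoint. If several indices $i$ share an occurrence, then their vertices $v_i$ are distinct and pairwise non-adjacent, so there are at most $\alpha(G)$ such indices. Thus $\varphi$ contains at least $q/\alpha(G)$ disjoint subformulas, each non-constant on $L_j$. This completes the induction. ∎

To apply Lemma 7, we need a graph with a polynomial gap in which the large independent set, when it exists, is defined by a short formula. We obtain it from a constraint system whose solutions depend on a 3-colouring in a simple way.

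We use two published facts. Let $\mathbb F$ be the field with 101 elements. For a function $P:\mathbb F^e\to\mathbb F$ and $w,y\in\mathbb F^e$, put

$$P[w;y]=\sum_{i=1}^{13}(-1)^{i+1}\binom{13}{i}P(w+iy).$$

*Low-degree test* [17]. If $P$ is a polynomial of total degree at most 12, then $P[w;y]=P(w)$ for all $w,y$. Moreover, there is a constant $\eta_0>0$, independent of $e$, with the following property. If $P$ has relative Hamming distance $\rho$ from the set of these polynomials, then $P[w;y]\ne P(w)$ for at least a fraction $\min(\rho/2,\eta_0)$ of the pairs $(w,y)$.

*Expander walks* ([1]; see [11, Theorem 3.6 and Sect. 8]). For every $\eta\in(0,1)$ there is a constant $\Delta$ with the following property. For every $M$, one can construct in time polynomial in $M$ a $\Delta$-regular multigraph on $M^2$ vertices such that, for every set containing at most a fraction $1-\eta$ of the vertices, at most a fraction $(1-\eta/2)^s$ of the $M^2\Delta^s$ walks with $s$ steps stay inside that set.

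The construction in the next lemma is a variant of the one in [2]. We give the proof because we need the form of the solution in (i).

**Lemma 8.** *There are constants $\eta>0$ and $Q$ such that, from a graph $\Gamma$ with $g$ vertices, one can compute the following in time $2^{\mathcal O(g^{2/3})}$: a non-empty list of constraints, each on at most $Q$ unknowns ranging over $\mathbb F$, and a function $\mathrm{val}_{z,u,v}:[3]^2\to\mathbb F$ for each unknown $z$ and each pair of vertices $u,v$. They have these properties.*

*(i) For every proper 3-colouring $\kappa$ of $\Gamma$, all constraints are satisfied by the assignment*

$$z\mapsto\mathrm{val}_z(\kappa)=\sum_{u,v}\mathrm{val}_{z,u,v}(\kappa(u),\kappa(v)).$$

*(ii) If $\Gamma$ is not 3-colourable, every assignment violates at least a fraction $\eta$ of the constraints.*

*Proof.* Let $h=\lceil g^{1/3}\rceil$, and let $H$ be the set of the $h$ standard unit vectors of $\mathbb F^h$. Identify the vertices of $\Gamma$ with distinct points of $H^3\subseteq\mathbb F^{3h}$. For a vertex $u$, let $\mu_u$ be the product of the three coordinate variables that equal 1 at $u$. On $H^3$, this monomial is the indicator of $u$. For $Z=(X,X')\in\mathbb F^{3h}\times\mathbb F^{3h}$, put

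$$E(Z)=\sum_{(u,v)\text{ adjacent}}\mu_u(X)\mu_v(X').$$

The variables of $Z$ form six blocks of size $h$. For each block $(Z_1,\dots,Z_h)$, take the polynomials $Z_iZ_j$ for $i<j$, the polynomials $Z_i^2-Z_i$, and $Z_1+\dots+Z_h-1$. List them all as $\gamma=(\gamma_1,\dots,\gamma_e)$, where $e=\mathcal O(h^2)$. They vanish on $H^6$.

Reduce a monomial of degree at most 12 modulo these polynomials as follows. Delete it if it contains two different variables of one block. Otherwise, lower all positive exponents to 1, and then multiply by $Z_1+\dots+Z_h$ for each block that is missing. No step exceeds degree 12. Extending this procedure linearly, we write every $P$ of degree at most 12 as

$$P=\sum_{l=1}^e\gamma_l\,S_l(P)+P^\circ,$$

where each $S_l(P)$ has degree at most 11 and depends linearly on $P$. Each monomial of $P^\circ$ is a product of one variable from every block. These monomials are the indicators of the points of $H^6$, so $P^\circ=0$ whenever $P$ vanishes on $H^6$.

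The unknowns are the entries of five tables,

$$A_1,A_2:\mathbb F^{3h}\to\mathbb F,\qquad R_1,R_2,R_3:\mathbb F^{6h+e}\to\mathbb F.$$

We write $A_3$ for $1-A_1-A_2$. A constraint is specified by one pair for the low-degree test of each table, a point $Z=(X,X')$, and a direction $y\in\mathbb F^{6h+e}$. It requires that the five tests pass and that, for $c=1,2,3$,

$$R_c[(Z,\gamma(Z));y]-R_c[(Z,0);y]=E(Z)A_c(X)A_c(X').\tag{1}$$

We list one constraint for each choice. There are $2^{\mathcal O(h^2)}$ of them, and each has a bounded number of unknowns.

(i) Set $A_c=\sum_{\kappa(u)=c}\mu_u$ for $c=1,2$. Then, for all three colours, $A_c$ is the indicator of colour $c$ on the vertices. The polynomial $P_c=E(Z)A_c(X)A_c(X')$ has degree at most 12 and vanishes on $H^6$. Set

$$R_c(Z,Y)=\sum_{l=1}^eY_l\,S_l(P_c)(Z).$$

All five tables have degree at most 12, and (1) holds. By the linearity of the maps $S_l$, each table entry is a polynomial of degree at most 2 in the indicators of the events $\kappa(u)=c$. Its coefficients do not depend on $\kappa$ and are computable in time polynomial in $g$. Each term involves at most two vertices, and collecting terms gives the functions $\mathrm{val}_{z,u,v}$.

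(ii) Let $\eta=\min(\eta_0,1/100)$, and suppose that an assignment violates less than a fraction $\eta$ of the constraints. By the low-degree test, the tables are within distance $2\eta$ of polynomials $\tilde A_1,\tilde A_2,\tilde R_1,\tilde R_2,\tilde R_3$ of degree at most 12. Put $\tilde A_3=1-\tilde A_1-\tilde A_2$, and give each vertex $u$ a colour $c$ with $\tilde A_c(u)\ne0$. Since $\Gamma$ is not 3-colourable, some adjacent vertices $u,v$ receive the same colour $c$. The polynomial

$$\tilde R_c(Z,\gamma(Z))-\tilde R_c(Z,0)-E(Z)\tilde A_c(X)\tilde A_c(X')$$

is non-zero at $Z=(u,v)$, where $\gamma$ vanishes. Its degree is at most 30, so by the Schwartz–Zippel lemma it is non-zero on at least a fraction $71/101$ of all points.

For this $c$, equation (1) reads at most 30 entries. In a random constraint, each of them is uniformly distributed in its table. With probability at least $1-60\eta$, all of them agree with the polynomials. Thus (1) fails with probability at least $71/101-60\eta>\eta$, a contradiction. ∎

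**Lemma 9.** *There are constants $C,\beta>0$ such that the following holds for every fixed $k\ge1$ and all sufficiently large $g$. Given a graph $\Gamma$ with $g$ vertices, one can, in time $2^{Cg/k}$, either conclude that $\Gamma$ is not 3-colourable or construct two instances, with one variable and at most $2^{Cg/k}$ worlds, such that:*

*(i) if $\Gamma$ is 3-colourable, a formula of length at most $8k+11$ distinguishes them;*

*(ii) otherwise, every formula that distinguishes them has length at least $2^{\beta g}$.*

*Proof.* Put $s=\lceil g/k\rceil$. Let $M$ be the number of constraints given by Lemma 8. Repeat each of them $M$ times, and identify the resulting list with the vertices of the expander for $\eta$. There are $q=M^2\Delta^s$ walks with $s$ steps.

We define $G$ as in [7]. A vertex is a walk together with an assignment to the unknowns of its $s+1$ constraints that satisfies all of them. Two distinct vertices are adjacent if they give different values to some unknown. The vertices of one walk form a clique. If one of these cliques is empty, then $\Gamma$ is not 3-colourable, by Lemma 8(i), and we stop.

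Next we build $\mathfrak K$. Divide the vertices of $\Gamma$ into $k$ groups of size at most $s$, and write $\kappa_i$ for the restriction of a colouring $\kappa$ to group $i$. Collecting the terms in Lemma 8 by groups gives explicit functions $F_{z,i,j}$ with

$$\mathrm{val}_z(\kappa)=\sum_{i,j\in[k]}F_{z,i,j}(\kappa_i,\kappa_j).$$

For each $i\in[k]$ and each colouring $\sigma$ of group $i$, create a world $(i,\sigma)$ without successors. These worlds receive distinct positive integer values, and all other worlds receive the value 0. For a colouring $\kappa$, let $p_i$ be the equality letter that holds exactly at $(i,\kappa_i)$, and let

$$\xi_0=\neg(\neg p_1\wedge\dots\wedge\neg p_k).$$

This formula has length $3k$, and it holds at $(i,\sigma)$ exactly when $\sigma=\kappa_i$. Now add five layers of worlds, which do not depend on $\kappa$. In the table, $z$ ranges over the unknowns, $a$ over $\mathbb F$, $\mathbf a$ over $\mathbb F^{k\times k}$, and $u$ over the vertices of $G$. The last entry of each row follows from the row before it.

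| world | successors | formula | true there exactly when |
|---|---|---|---|
| $(i,j,\sigma,\sigma')$ | $(i,\sigma)$ and $(j,\sigma')$ | $\Box\xi_0$ | $\sigma=\kappa_i$ and $\sigma'=\kappa_j$ |
| $(z,i,j,a)$ | all $(i,j,\sigma,\sigma')$ with $F_{z,i,j}(\sigma,\sigma')=a$ | $\Diamond\Box\xi_0$ | $F_{z,i,j}(\kappa_i,\kappa_j)=a$ |
| $\langle z,\mathbf a\rangle$ | all $(z,i,j,\mathbf a_{ij})$ | $\Box\Diamond\Box\xi_0$ | $F_{z,i,j}(\kappa_i,\kappa_j)=\mathbf a_{ij}$ for all $i,j$ |
| $(z,a)$ | all $\langle z,\mathbf a\rangle$ with $\sum_{i,j}\mathbf a_{ij}=a$ | $\Diamond\Box\Diamond\Box\xi_0$ | $\mathrm{val}_z(\kappa)=a$ |
| $u^0$ | all $(z,a)$ such that $u$ assigns $a$ to $z$ | $\xi=\Box\Diamond\Box\Diamond\Box\xi_0$ | $u$ agrees with $z\mapsto\mathrm{val}_z(\kappa)$ |

Finally, give $\mathsf{none}^0$ a single successor, which has no successors, so that $\xi$ is false at $\mathsf{none}^0$. Apply Lemma 7 with $k$ stages, and take $\mathsf{all}^k$ and $\mathsf{none}^k$ as the initial worlds of the two instances.

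The graph $G$ has at most $q\cdot101^{Q(s+1)}$ vertices. The number of worlds and the construction time are therefore $2^{\mathcal O(s+g^{2/3}+k^2)}$, with an absolute constant in the exponent. For fixed $k$ and large $g$, this is at most $2^{Cg/k}$, where $C$ does not depend on $k$.

(i) Let $\kappa$ be a proper colouring. The vertices of $G$ that agree with $z\mapsto\mathrm{val}_z(\kappa)$ form an independent set that meets the clique of every walk. By Lemma 7(i), the formula $(\Diamond\Box\Diamond)^k\xi$ distinguishes the instances. Since $\Box$ stands for three symbols, its length is $5k+11+3k$.

(ii) The assignments in an independent set of $G$ are compatible, so they extend to a global assignment. By Lemma 8(ii), this assignment satisfies at most a fraction $1-\eta$ of the constraints. The members of the independent set have distinct walks, and all these walks stay among the satisfied constraints. Hence $\alpha(G)\le q(1-\eta/2)^s$. By Lemma 7(ii), a distinguishing formula has length at least $(1-\eta/2)^{-sk}\ge2^{\beta g}$, where $\beta=-\log_2(1-\eta/2)$. ∎

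The *Exponential Time Hypothesis* (ETH) states that, for some $\delta'>0$, 3-SAT on $v$ variables cannot be decided in time $\mathcal O(2^{\delta' v})$. It implies that, for some $\delta>0$, 3-colourability of graphs with $g$ vertices cannot be decided in time $\mathcal O(2^{\delta g})$ [12].

**Theorem 2.** *Assume ETH. There are constants $\varepsilon>0$ and $t_0$ such that, for every fixed $t\ge t_0$, no algorithm learns a $t$-optimal modal decision tree in time $\mathcal O(N^{\varepsilon t})$. This holds even for $m=2$ and $n=1$, and under the promise that both classes are defined by formulas of length at most $t$. Together with Theorem 1, it follows that the optimal exponent of $N$ in the weak efficiency of $\mathcal{MDT}$ is $\Theta(t)$.*

*Proof.* Suppose that such an algorithm exists for some $t\ge20$ and some $\varepsilon<\beta/(40C)$. Put $k=\lfloor t/20\rfloor$, so that $8k+12\le t\le40k$. Given a large graph $\Gamma$ with $g$ vertices, apply Lemma 9. Unless it rejects $\Gamma$, give the two instances different labels and run the algorithm up to its time bound, which is $\mathcal O(2^{40C\varepsilon g})$. Accept exactly when it returns a tree that classifies the two instances differently.

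If $\Gamma$ is 3-colourable, the formula of Lemma 9(i) and its negation define the two classes and have length at most $t$. So we accept.

If $\Gamma$ is not 3-colourable and we accept, then Lemma 1(i) gives a distinguishing formula of length $\mathcal O(2^{40C\varepsilon g})$. For large $g$ this is less than $2^{\beta g}$, which contradicts Lemma 9(ii).

Checking and running a tree takes time polynomial in its size and in $N$. We have therefore decided 3-colourability in time $\mathcal O(2^{C'(\varepsilon+1/k)g})$, for an absolute constant $C'$. For $\varepsilon$ small enough and $t_0$ large enough, $C'(\varepsilon+1/k)<\delta$ for all $t\geq t_0$, which contradicts ETH. ∎

## 5 Conclusions

Modal decision trees can be learned in time that is linear in the number of variables and nearly linear in the number of instances, with a guarantee that covers all formulas of a given modal depth. The cost of deeper patterns falls on the number of worlds alone, and there it is unavoidable. Depth $d$ requires trees of size $N^{d/2-\mathcal O(1)}$, for fixed $d$. Under ETH, length $t$ requires time $N^{\Omega(t)}$, which rules out a running time of $F(t)(mnN)^{o(t)}$ for every function $F$.

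The lower bounds apply to all learning algorithms, including information-based ones. Our algorithm does not choose its splits by an information measure, and its guarantee, like that of [14], concerns the training data. Its behaviour on unseen instances remains to be studied, as does the best constant in the exponent for formula length.
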